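# Sharp Bounds on the Time Constant Step-size Stochastic Gradient Descent Spends Near the Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Gradient Descent (SGD) with a constant step-size $\eta$ has a positive mean-square error floor. Such a floor still allows the iterates to be extremely close to the minimum much of the time. We determine how often this can happen for losses with $L$-Lipschitz gradients and $\eta L\le1/2$, in any dimension and without convexity. If the sample gradients at the minimum have norm at least $\sigma$, the largest possible long-run fraction of steps within distance $r$ of it is, up to absolute constants,
$$\min\Big\{1,\sqrt{\eta L/\log(1+\eta^2\sigma^2/r^2)}\Big\}.$$
As $r\to0$ we also find the exact constant: this fraction is asymptotic to $\frac12\sqrt{\log(1-\eta L)/\log r}$.

## 1 Introduction

SGD is often run with a constant step-size, and then it generally keeps fluctuating instead of converging. Ding, Chen, Li and Zhu [1] proved that, for losses with Lipschitz gradients, its asymptotic mean-square error is at least of order $\eta D_0^2/L$. Here $D_0^2$ is the mean squared sample gradient at the minimum. They caution that this does not prevent SGD from touching the minimum. They also suggest that the fluctuations deny a data poisoner precise control of the trained model. Both remarks lead to a question that a second moment cannot answer: *how often can SGD be within distance $r$ of the minimum, or of any other target?*

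Existing results do not answer it at small radii. For strongly convex objectives the law of the iterate converges [2], and Gaussian approximations of the limit are proved in [3, 4]. Their best Wasserstein error is of order $\eta$, so they do not distinguish radii below the length of one step. For non-convex objectives, [5] gives large deviation estimates, [6] classifies the stationary laws for separable losses, and [7] bounds the fractal dimension of stationary laws from above.

The closest result is due to Gorodetski, Kleptsyn and Monakov [8]. For random bi-Lipschitz maps of a compact manifold with no common invariant measure, they show under a moment condition that a stationary law gives mass at most $Cr^\beta$ to balls of radius $r$. The constants depend on the system and come from a compactness argument. Monakov [9] obtains logarithmic bounds of this kind under weaker moment assumptions. Our bound needs neither compactness nor a condition on invariant measures, and it is optimal among bounds that are uniform over the losses. Uniformity is what matters when an adversary designs some of the losses.

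The bound is a nonlinear relative of the Littlewood–Offord and Kolmogorov–Rogozin inequalities [10, 11] and of their versions for groups [12, 13]. The idea of following a kernel energy that drops under averaging is taken from [8]. We truncate the energy at a level, in the spirit of [14], and bound its drop by an argument of Nash type [15].

This paper makes three contributions.

1. We give non-asymptotic and asymptotic bounds, free of the dimension, on the time spent in any ball (Theorems 3.1 and 3.2).
2. We show that the asymptotic bound is sharp up to an absolute constant for every radius and every $\eta\le1/(2L)$ (Theorem 3.3).
3. We find the exact worst-case constant as the radius tends to zero (Theorem 3.4).

## 2 Preliminaries

We minimize $f=\frac1J\sum_{j=1}^Jf_j$ on $\mathbb R^d$ and write $\theta^\dagger$ for a global minimizer. The iteration is
$$\theta_{k+1}=T_{\gamma_k}\theta_k,\qquad T_jx=x-\eta\nabla f_j(x),$$
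where the $\gamma_k$ are uniform on $\{1,\dots,J\}$ and independent of each other and of $\theta_0$. The following assumption is in force throughout.

**Assumption 2.1.** Every $\nabla f_j$ is $L$-Lipschitz, and $\varepsilon:=\eta L\in(0,1/2]$.

Put $\alpha=1-\varepsilon$. Each $T_j$ is a bijection by the contraction principle, and
$$\alpha|x-y|\le|T_jx-T_jy|\le\alpha^{-1}|x-y|.\tag{1}$$

We write $\mathbb E_j$ for the average over $j$, $T_j\nu$ for the image of a measure $\nu$, and $\mathcal P\nu=\mathbb E_jT_j\nu$. A probability law $\pi$ is *stationary* if $\mathcal P\pi=\pi$. Balls $B(z,r)$ are closed. The letters $c,C$ denote positive absolute constants that may change from line to line.

Fix any target $z\in\mathbb R^d$ and radius $r>0$, and set
$$a_j=\eta|\nabla f_j(z)|,\qquad V_n=\mathbb E_j\sum_{s=0}^{n-1}\min\Big\{1,\frac{\alpha^{2s}a_j^2}{r^2}\Big\},\qquad \mathcal D=\mathbb E_j\log\Big(1+\frac{a_j^2}{r^2}\Big).$$

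Two examples indicate what can be expected.

**Example 2.1 (Linear losses).** For $f_{1,2}(\theta)=\pm\sigma\theta$ on $\mathbb R$, SGD is a simple random walk. In $n$ steps it makes on average about $\sqrt n$ exact returns to its starting point.

**Example 2.2 (Updates that are not gradients).** Let $T_1,T_2$ rotate the plane by $\pm1/m$ of a full turn. Then $\mathrm{id}-T_j$ is $(7/m)$-Lipschitz, and the uniform law on the vertices of a centered regular $m$-gon is stationary. This law has atoms at points that both maps move. A bound that vanishes as $r\to0$ must therefore use the gradient structure.

## 3 Main Results

We study the expected fraction of time spent near the target,
$$h=\frac1n\sum_{k=0}^{n-1}\mathbb P\big(|\theta_k-z|\le r\big).$$
Subsection 3.1 proves a recursion for an energy, indexed by spatial scale. Subsection 3.2 sums it over the scales to bound $h$. Subsection 3.3 identifies the worst case.

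### 3.1 Key Recursive Inequalities

Let $\theta_0$ be deterministic, let $\mu_k$ be the law of $\theta_k$, and put $\mu=\frac1n\sum_{k<n}\mu_k$. Then $\mu$ has finite support and $h=\mu(B(z,r))$. For $s\in\mathbb Z$ define
$$\rho_s=r\alpha^{-s},\qquad K_s(x,y)=\frac1{1+|x-y|^2/\rho_s^2},\qquad\langle\nu,\nu'\rangle_s=\iint K_s\,d\nu\,d\nu'.$$
The kernel is a mixture of Gaussian kernels, so it is positive definite in every dimension. Let $\|\cdot\|_s$ be the associated norm. The definition and (1) give
$$K_s\le K_{s+1}\le\alpha^{-2}K_s,\qquad K_{s-1}(x,y)\le K_s(T_jx,T_jy)\le K_{s+1}(x,y).\tag{2}$$
Our truncated energy is
$$\Psi_s=\min_{0\le\nu\le\mu}\Big\{\|\nu\|_s^2+2h\big(1-\nu(\mathbb R^d)\big)\Big\}\in[0,2h].$$
Let $\nu_s$ be a minimizer for $\Psi_{s+1}$.

**Theorem 3.1.** *The following inequalities hold.*

- *For $s\ge0$,*
$$\Psi_{s+1}-\Psi_s\ge\tfrac14\mathbb E_j\|T_j\nu_s-\nu_s\|_s^2-h/n.\tag{3}$$
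- *For $s\ge0$,*
$$\langle\nu_s,\delta_z\rangle_s\ge h/12.\tag{4}$$
- *For every $j$ and all integers $0\le i,l\le m$,*
$$|T_j^iz-T_j^lz|\ge\tfrac12\alpha^{2m}a_j|i-l|.\tag{5}$$

**Remark 3.1.** Inequality (3) limits how far the $\nu_s$ can be from invariant, in total over all scales. By (4), a nearly invariant $\nu_s$ must place mass of order $h$ all along the orbit of $z$. By (5) this orbit does not fold back, so there is not enough mass unless $h$ is small. Only (5) uses the gradient structure.

**Proof.** Write $\nu=\nu_s$ and $\tilde\nu=\frac12(\nu+\mathcal P\nu)$. Convexity, the parallelogram identity and (2) give
$$\|\tilde\nu\|_s^2\le\mathbb E_j\big\|\tfrac12(\nu+T_j\nu)\big\|_s^2\le\|\nu\|_{s+1}^2-\tfrac14\mathbb E_j\|T_j\nu-\nu\|_s^2.$$
Since $\mathcal P\mu=\mu+(\mu_n-\mu_0)/n$, we have $\tilde\nu\le\mu+\mu_n/(2n)$. Hence $\min(\tilde\nu,\mu)$ has mass at least $\nu(\mathbb R^d)-1/(2n)$. Its norm is at most $\|\tilde\nu\|_s$ because $K_s\ge0$. Using it as a competitor for $\Psi_s$ proves (3).

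If $\nu=\mu$ on $B(z,r)$, then $\langle\nu,\delta_z\rangle_s\ge h/2$. Otherwise mass can be added to $\nu$ at some $x\in B(z,r)$, and optimality gives $\langle\nu,\delta_x\rangle_{s+1}\ge h$. As $|x-z|\le\rho_s$ and $1+(t+1)^2\le3(1+t^2)$,
$$K_s(y,z)\ge\tfrac13K_s(y,x)\ge\tfrac1{12}K_{s+1}(y,x).$$
This proves (4).

For (5), put $x_t=T_j^tz$ and $d_t=|x_{t+1}-x_t|$. Then $d_0=a_j$ and $d_{t+1}\ge\alpha d_t$. Let $q=l-i>0$ and $\Delta=|x_l-x_i|$. By smoothness, step $t$ lowers $\eta f_j$ by at least $(1-\varepsilon/2)d_t^2$. Summing, and applying smoothness once more at $x_i$,
$$\tfrac34q\alpha^{2q}d_i^2\le\eta\big(f_j(x_i)-f_j(x_l)\big)\le d_i\Delta+\tfrac\varepsilon2\Delta^2.$$
Suppose $\Delta<\frac12q\alpha^{2q}d_i$. Since $\varepsilon q\alpha^{2q}\le1$, we get $\varepsilon\Delta\le d_i$. The right side is then at most $\frac32d_i\Delta$, which is smaller than the left side. This contradiction gives $\Delta\ge\frac12q\alpha^{2q+i}a_j\ge\frac12q\alpha^{2m}a_j$. $\square$

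### 3.2 Arbitrary Smooth Objective Function

**Theorem 3.2.** *There is an absolute constant $C$ such that the following hold for every initial law, every target $z$ and every $r>0$.*

- ***Non-asymptotic bound for all $n$:***
$$\frac1n\sum_{k<n}\mathbb P\big(|\theta_k-z|\le r\big)\le\frac C{\sqrt{V_n}}.\tag{6}$$
- ***Asymptotic bound along the trajectory:*** *almost surely,*
$$\limsup_{n\to\infty}\frac1n\#\{k<n:|\theta_k-z|\le r\}\le C\sqrt{\eta L/\mathcal D}.\tag{7}$$
- ***Stationary bound:*** *every stationary law satisfies*
$$\pi(B(z,r))\le C\sqrt{\eta L/\mathcal D}.\tag{8}$$

The proof is in Appendix A.

**Remark 3.2.**

- *Touching the minimum.* Suppose a fraction $p>0$ of the samples have $\nabla f_j(z)\ne0$. Letting $r\to0$ in (6) bounds the expected number of exact hits of $z$ in $n$ steps by $C\sqrt{n/p}$. Example 2.1 attains this order. By (8), a stationary law can have atoms only at common critical points of all the $f_j$.
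- *Large radii.* For $z=\theta^\dagger$ and $r\ge\max_ja_j$, the right side of (8) is at most $Cr/\sqrt{\eta D_0^2/L}$. The length in the denominator is the error scale of [1].
- *Poisoning.* The terms of $\mathcal D$ are nonnegative. The clean samples alone therefore limit how precisely an attacker can aim at $z$, whichever $L$-smooth losses the attacker supplies.
- *Last iterate.* The theorem concerns time averages and stationary laws. If the law of $\theta_k$ converges weakly, the portmanteau theorem also gives the bound (8) for $\limsup_k\mathbb P(|\theta_k-z|\le r)$. This applies when $f$ is $\lambda$-strongly convex and $\eta\le\lambda/L^2$, since the iteration then contracts in mean square.

### 3.3 Worst-Case Non-Convex Objective

Fix $\eta$, $L$ and $\sigma>0$. Let $\Phi(r)$ be the supremum of $\pi(B(\theta^\dagger,r))$ over all $d$ and $J$, all losses satisfying Assumption 2.1 with $\min_j|\nabla f_j(\theta^\dagger)|\ge\sigma$, and all their stationary laws $\pi$.

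**Theorem 3.3.** *For every $r>0$, the ratio of $\Phi(r)$ to*
$$\min\Bigg\{1,\sqrt{\frac{\eta L}{\log(1+\eta^2\sigma^2/r^2)}}\Bigg\}$$
*lies between two positive absolute constants. The lower bound is attained with $d=1$, $J=2$ and $f_{1,2}(\theta)=f(\theta)\pm\sigma\theta$.*

For small radii the worst case can be computed exactly.

**Theorem 3.4.** *For every $\eta L\in(0,1/2]$ and $\sigma>0$,*
$$\lim_{r\to0}\ \Phi(r)\sqrt{\log(1/r)}=\frac12\sqrt{\log\frac1{1-\eta L}}.$$
*The limit is unchanged if we require that $d=2$ and that the global minimizer be unique.*

The proofs are in Appendices B and C.

**Remark 3.3.**

- The extremal losses depend on $r$. There is thus no conflict with [8], but no power law holds uniformly over the losses.
- In the class defining $\Phi$, (8) shows that the stationary median error is at least $c\sigma\sqrt{\eta/L}$. The geometric mean of the error has no floor at all. In the notation of Appendix B,
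$$\int\log|x|\,d\pi\le-c\sqrt{\varepsilon\log(1/r)}+\log(N+1/\varepsilon)\longrightarrow-\infty\qquad(r\to0).$$

## 4 Extremal Examples

We now describe the losses behind the lower bounds. Rescale by $F_j(x)=f_j(\eta\sigma x)/(\eta\sigma^2)$. The update becomes $x-\nabla F_j(x)$. The gradients $\nabla F_j$ must be $\varepsilon$-Lipschitz and have norm at least $1$ at the minimizer. We use these units here and in Appendices B and C.

For integers $a\le b$, define $w_{a,b}$ by $w_{a,b}(a)=0$ and the following derivative:

- $w'_{a,b}(x)=x-a$ for $x\le a$, and $w'_{a,b}(x)=x-b$ for $x\ge b$;
- on $[a,b]$, $w'_{a,b}(x)=x-i$ within $1/4$ of an integer $i$;
- on $[a,b]$, $w'_{a,b}(x)=i+\frac12-x$ within $1/4$ of a half-integer $i+\frac12$.

This derivative is $1$-Lipschitz. The function $w_{a,b}$ is nonnegative and vanishes exactly at the integers of $[a,b]$.

### 4.1 Two Losses on the Line

For Theorem 3.3 take
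$$F_\pm(x)=\varepsilon w_{-N,N}(x)\mp x,\qquad\theta^\dagger=0.\tag{9}$$
Inside $(-N,N)$, the integer nearest to the iterate performs a simple random walk, while the offset from that integer shrinks deterministically. The iterates lock onto the lattice and return to $0$ with increasing precision.

### 4.2 Four Types of Losses in the Plane

For Theorem 3.4 we separate locking from walking. Locking to precision $r$ takes about $n=\log r/\log\alpha$ steps. A walk started at $0$ and stopped at $\pm N$ makes on average $N$ visits to $0$ in $N^2$ steps. The ratio $N/(n+N^2)$ is largest at $N=\sqrt n$, where it equals $1/(2\sqrt n)$. The following losses repeat this cycle.

Fix $\delta\in(0,\varepsilon)$, let $N$ be a large integer, and set
$$\kappa=\lceil\log N\rceil,\quad M=\kappa^5,\quad X=N^{3/4},\quad Y=N^{2/3},\quad W=\sqrt\kappa\,MY,\quad Z=\kappa MY.$$
We use three auxiliary functions.

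- The cutoff $\chi:\mathbb R\to[0,1]$ is smooth, equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$.
- The Huber function $H$ has $H(0)=0$ and $H'(x)=\max\{-1,\min\{1,x\}\}$.
- The function $\psi$ is smooth and even. It equals $1$ on $[0,X]$, $0$ on $[2X,N]$, $-M$ on $[N+X,2N]$, and $0$ beyond $3N$. It satisfies $|\psi|\le M$, $\psi'=O(M/X)$ and $\psi''=O(M/X^2)$.

With $\omega(x,y)=\chi(x/(8N))\chi(y/Y)$, put
$$U=\delta Y^2w_{-M,0}(y/Y)+\delta\omega\,w_{-4N,4N}(x)+\delta(1-\omega)H(x)+\kappa^{-1}\big(1-\chi(x)\chi(y/Y)\big),$$
$$F_\pm=U\mp x\omega,\qquad F_\uparrow=U-Yy\,\chi(y/W)\psi(x),\qquad F_\downarrow=U+Zy.\tag{10}$$
Repeat these among $J=2\kappa N^2$ samples so that $F_\uparrow$ has frequency $q=M/N^2$, $F_\downarrow$ has frequency $q_0=1/(\kappa N^2)$, and $F_\pm$ share the rest equally.

The sample $F_\uparrow$ lifts the iterate through $M$ wells, in which it locks, and releases it at the origin. Once the walk has passed $\pm N$, the same sample returns it to the lowest well. The rarer sample $F_\downarrow$ restarts the process.

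## 5 Conclusion

For losses with Lipschitz gradients, the time that constant step-size SGD spends near a point is controlled by $\eta L$ and a logarithmic average of the sample gradients at that point. Between the step length and the error floor, the bound is linear in the radius. Below the step length it decays only like $1/\sqrt{\log(1/r)}$, and non-convex losses attain this rate with the constant of Theorem 3.4. We have not determined the worst case among convex losses.

## References

[1] Z. Ding, Y. Chen, Q. Li, X. Zhu. Error lower bounds of constant step-size stochastic gradient descent. arXiv:1910.08212.

[2] A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.* 48, 2020.

[3] Z. Wang, Y. Wang, I. Narang, F. Wang, Y. Wang, S. T. Maguluri. Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960.

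[4] J. Seo. Sharp stationary Gaussian approximation for constant-stepsize SGD. arXiv:2609.39144.

[5] W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241.

[6] D. Shirokoff, P. Zaleski. Convergence of Markov chains for constant step-size stochastic gradient descent with separable functions. arXiv:2409.12243.

[7] A. Camuto, G. Deligiannidis, M. A. Erdogdu, M. Gürbüzbalaban, U. Şimşekli, L. Zhu. Fractal structure and generalization properties of stochastic optimization algorithms. arXiv:2106.04881.

[8] A. Gorodetski, V. Kleptsyn, G. Monakov. Hölder regularity of stationary measures. arXiv:2209.12342.

[9] G. Monakov. Log-Hölder regularity of stationary measures. arXiv:2407.00344.

[10] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 1945.

[11] C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9, 1968.

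[12] P. H. Tiep, V. H. Vu. Non-abelian Littlewood–Offord inequalities. *Adv. Math.* 302, 2016.

[13] T. Juškevičius, G. Šemetulskis. Optimal Littlewood–Offord inequalities in groups. arXiv:1707.01085.

[14] L. Lovász, M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4, 1993.

[15] J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80, 1958.

# Appendices

## A Proof of Theorem 3.2

The right side of (6) does not depend on $\theta_0$, so we may take $\theta_0$ deterministic. Assume $h>0$. Summing (3) gives
$$\mathbb E_j\sum_{s=0}^{n-1}\|T_j\nu_s-\nu_s\|_s^2\le12h.\tag{11}$$

Fix $j$ with $a=a_j>0$, and write $T=T_j$ and $x_i=T^iz$. For $s\ge0$ put
$$b_s=\min\Big\{1,\frac a{\rho_s}\Big\},\qquad m_s=\Big\lceil\frac{672}{hb_s}\Big\rceil,\qquad e_s=\sum_{i=0}^{m_s}\int(K_s-K_{s-1})(y,x_i)\,d\mu(y).$$
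Note that $m_s\le673/(hb_s)$. Call $s$ *good* if
$$\text{(i) }\ \alpha^{2m_s}a\ge\tfrac12b_s\rho_s\qquad\text{and}\qquad\text{(ii) }\ e_s\le h/48.$$
Under (i), inequality (5) shows that a ball of radius $u$ contains at most $1+8u/(b_s\rho_s)$ of the points $x_0,\dots,x_{m_s}$. Integrating over the level sets of the kernel gives, for every $y$,
$$\sum_{i=0}^{m_s}K_s(y,x_i)\le1+\frac8{b_s}\int_0^\infty\frac{du}{1+u^2}\le\frac{14}{b_s}.\tag{12}$$

**Good scales.** Let $s$ be good. Since $\nu_s$ has mass at most $1$, (12) gives an index $l\in\{1,\dots,m_s\}$ with
$$\langle\nu_s,\delta_{x_l}\rangle_s\le\frac{14}{b_sm_s}\le\frac h{48}.$$
Put $g=\sum_{i=1}^l\delta_{x_i}$. Again by (12), $\|g\|_s^2\le14m_s/b_s\le C/(hb_s^2)$.

By (2), $\langle T\nu_s,\delta_{x_i}\rangle_s\ge\langle\nu_s,\delta_{x_{i-1}}\rangle_{s-1}$. We sum over $i$ and use $\nu_s\le\mu$, then (4) and (ii):
$$\langle T\nu_s-\nu_s,g\rangle_s\ge\langle\nu_s,\delta_z\rangle_s-\langle\nu_s,\delta_{x_l}\rangle_s-e_s\ge h/24.$$
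The Cauchy–Schwarz inequality now gives
$$\|T\nu_s-\nu_s\|_s^2\ge ch^3b_s^2.\tag{13}$$

**The remaining scales.** We claim that the sum of $b_s^2$ over all scales that are not good is at most $C/h^2$.

First let $\rho_s>a$, so that $b_s\rho_s=a$. If $b_s\ge2692\varepsilon/h$, then $\varepsilon m_s\le1/4$ and (i) holds. Also $K_s-K_{s-1}\le2\varepsilon K_s$, so (12) gives $e_s\le28\varepsilon/b_s\le h/48$. A scale in this range that is not good therefore has $b_s<2692\varepsilon/h$. Here the $b_s$ are geometric with ratio $\alpha$, so these scales contribute at most $C\varepsilon/h^2$.

Next let $\rho_s\le a$. Then $b_s=1$, and $m_s=m=\lceil672/h\rceil$ does not depend on $s$. Condition (i) fails only if $2\alpha^{2m}a<\rho_s\le a$, which happens for at most $2m$ scales. The other scales in this range, if any, form an interval $\{0,\dots,s^*\}$. On it the $e_s$ telescope:
$$\sum_{s=0}^{s^*}e_s\le\sum_{i=0}^m\int K_{s^*}(y,x_i)\,d\mu(y)\le14.$$
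So (ii) fails for at most $672/h$ of them. This proves the claim.

**Conclusion.** By (13) and the claim,
$$\sum_{s<n}\|T_j\nu_s-\nu_s\|_s^2\ge ch^3\Big(\sum_{s<n}b_s^2-\frac C{h^2}\Big).$$
This also holds when $a_j=0$, with $b_s=0$. Averaging over $j$ and comparing with (11) gives $h^2V_n\le C$, which is (6).

As $n\to\infty$, $V_n$ increases to a limit that is at least
$$\mathbb E_j\int_0^\infty\frac{\alpha^{2s}a_j^2}{r^2+\alpha^{2s}a_j^2}\,ds=\frac{\mathcal D}{2\log(1/\alpha)}\ge\frac{\mathcal D}{4\varepsilon}.$$
Taking $\theta_0\sim\pi$ in (6) gives (8).

For (7), cut time into blocks of length $n$. Given the state at the start of a block, the expected fraction of that block spent in $B(z,r)$ is at most $C/\sqrt{V_n}$. By the strong law for bounded martingale differences, the limsup in (7) is almost surely at most $C/\sqrt{V_n}$. Let $n\to\infty$. $\square$

## B Proof of Theorem 3.3

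The upper bound follows from (8). For the lower bound we use (9). The updates are $T_\pm=T_0\pm1$, where $T_0x=x-\varepsilon w'_{-N,N}(x)$ is increasing. The interval $|x|\le N+1/\varepsilon$ is invariant, so it carries a stationary law $\pi$. By symmetrizing we may take $\pi$ even. Put $\ell=\varepsilon^{-1/2}$.

**A tail estimate.** We show that for every integer $s\ge\max\{N,1\}$,
$$\pi\big((s-1,\infty)\big)\le13\ell\,\pi\big((s-1,s+2)\big).\tag{14}$$
Let $\phi(t)=t+\ell(1-e^{-t/\ell})$ and $G(x)=\phi((x-s)^+)$. The expected change of $G$ in one step is $0$ for $x\le s-1$, and at most $\phi(3)\le6$ for $s-1<x<s+2$. For $t=x-s\ge2$ we have $T_0x-s\le\alpha t$ and $\alpha t\ge1$, so the expected change is at most
$$\frac{\phi(\alpha t+1)+\phi(\alpha t-1)}2-\phi(t)\le-\varepsilon t-\frac{e^{-t/\ell}}{2\ell}\le-\frac1{2\ell}.$$
The expected change has mean zero under $\pi$, which gives (14).

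**The case $r\ge3$.** Take $N=0$. If $\pi([-r,r])<1/2$, then $\pi((r,\infty))>1/4$. By (14), each of the first $\lfloor r/3\rfloor$ intervals $(0,3),(3,6),\dots$ then has mass at least $1/(52\ell)$. In either case $\pi([-r,r])\ge c\min\{1,r\sqrt\varepsilon\}$, as required.

**The case $r<3$.** Put $S=\log(9/r)$, which is comparable to $\log(1+r^{-2})$, and take $N=\lceil4\sqrt{S/\varepsilon}\rceil\ge4\ell$. It suffices to prove $\pi([-r,r])\ge c/N$.

For $|i|<N$, the map $T_0$ sends $I_i=(i-\frac12,i+\frac12)$ onto itself. Stationarity gives $2\pi(I_i)=\pi(I_{i-1})+\pi(I_{i+1})$ for $|i|\le N-2$. Thus $\pi(I_i)$ is affine and even on $|i|<N$, so it equals a constant $p$. The endpoints of these intervals carry no mass, by (8).

Three applications of $T_-$ send $(N-1,N+2)$ into $(N-4,N-1)$, so the former interval has mass at most $8\cdot4p$. By (14) and symmetry,
$$1\le(2N-1)p+2\cdot13\ell\cdot32p.$$
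Hence $p\ge c/N$.

Let $\varrho=\exp(-C_1\varepsilon N^2)$, where $C_1$ is a large absolute constant. By (8), the mass within $\varrho$ of any endpoint of an $I_i$ is at most $C/(N\sqrt{C_1})\le p/4$. So $I_i$ has mass at least $p/2$ at distance more than $\varrho$ from its endpoints.

Under $T_0$, the distance of such a point from the nearest endpoint grows by the factor $1+\varepsilon$ until it exceeds $1/4$. After that its distance from $i$ shrinks by the factor $\alpha$. It is therefore within $r$ of $i$ after $n=C_2N^2$ steps, for an absolute integer $C_2$.

The offset of SGD from the nearest integer evolves in the same way, as long as the simple random walk $\xi_k$ of nearest integers stays in $(-N,N)$. By stationarity and reversal of the walk,
$$\pi([-r,r])\ge\frac p2\sum_{|i|<N}\mathbb P_i\Big(\xi_n=0,\ \max_{k\le n}|\xi_k|<N\Big)=\frac p2\,\mathbb P_0\Big(\max_{k\le n}|\xi_k|<N\Big).$$
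The last probability is positive for each $N\ge2$ and has a positive limit by Donsker's theorem. So it is bounded below by an absolute constant. $\square$

## C Proof of Theorem 3.4

### C.1 Upper bound

We first prove a discrete statement. Let $\tau_1,\dots,\tau_J$ be permutations of a countable set $\Gamma$, and let $O\in\Gamma$ have an infinite orbit under each of them. Write $Qu(A)=\mathbb E_ju(\tau_j^{-1}A)$.

**Lemma C.1.** *Let $u_0,\dots,u_n\ge0$ be finitely supported functions on $\Gamma$ with $\|u_0\|_1\le1$ and $u_{t+1}\le\min\{u_t,Qu_t\}$. Then*
$$u_n(O)\le\frac1{2\sqrt n}+\frac1{2n}.$$

**Proof.** We first show that every finitely supported $g\ge0$ with $\|(g-Qg)^+\|_1\le\beta$ satisfies
$$g(O)\le\sqrt{\beta\|g\|_1}+\beta/2.\tag{15}$$
By homogeneity, and continuity at $\beta=0$, we may assume $\beta=1$. Put $p=g(O)$, and let $\phi$ be the convex function with $\phi(0)=0$ and $\phi'(t)=\min\{t,p\}^2$ for $t\ge0$. Define
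$$\Delta(a,b)=\phi(a)-\phi(b)-\phi'(b)(a-b)=\int_b^a\big(\phi'(t)-\phi'(b)\big)\,dt\ge0.$$
Since each $\tau_j$ is a permutation,
$$\mathbb E_j\sum_A\Delta\big(g(\tau_j^{-1}A),g(A)\big)=\sum_A\phi'(g(A))\,(g-Qg)(A)\le p^2.\tag{16}$$

The integral formula shows that truncating $a$ and $b$ at $p$ does not increase $\Delta(a,b)$. For $a,b\in[0,p]$, put $t=|a-b|$ and $v=(a+b)/2\ge t/2$. Then $\Delta(a,b)=t^2(a+2b)/3\ge t^2v-t^3/6$, so
$$\Delta(a,b)+v-t\big(2v-\tfrac14\big)\ge v(t-1)^2-\frac{t^3}6+\frac t4\ge\frac t3\Big(t-\frac32\Big)^2\ge0.$$
Also $t(\frac14-2v)\le v$. With $G(x)=x^2-x/4$, these two inequalities give
$$\Delta(a,b)+\frac{a+b}2\ge|G(a)-G(b)|.$$
Sum this for $\min\{g,p\}$ along the $\tau_j$-orbit of $O$, where the values go from $0$ to $p$ and back to $0$. Averaging over $j$ and using (16), we get $p^2+\|g\|_1\ge2G(p)$. That is, $p^2-p/2\le\|g\|_1$, which implies (15).

Now set $g_0=u_0$ and $g_{t+1}=\min\{g_t,Qg_t\}$. By induction $u_t\le g_t$. The decrements $v_t=g_t-g_{t+1}=(g_t-Qg_t)^+$ satisfy
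$$v_{t+1}\le Qg_t-Qg_{t+1}=Qv_t.$$
Thus $\|v_t\|_1$ is nonincreasing, and $\|g_n\|_1+n\|v_n\|_1\le1$. In particular $\|v_n\|_1\le1/n$ and $\|v_n\|_1\|g_n\|_1\le1/(4n)$. Apply (15) to $g_n$. $\square$

We now reduce SGD to the lemma. Let $\pi$ be stationary and let $z$ satisfy $a_j\ge1$ for all $j$. Write $r=\alpha^S$ with $S$ large, and set
$$n=\lfloor S-S^{3/4}\rfloor,\qquad m=\lceil S^{2/3}\rceil,\qquad\rho=r\alpha^{-n}\le\alpha^{S^{3/4}}.$$
Let $E=\{x:\pi(B(x,\rho))\ge1/m\}$. If $z\notin E$, then $\pi(B(z,r))<1/m=o(S^{-1/2})$ and we are done. So assume $z\in E$.

**Cells.** A subset of $E$ with pairwise distances greater than $2\rho$ has at most $m$ points. Hence $E$ splits into at most $m$ cells of diameter at most $R=4\rho$. While two cells are at distance at most $2R$, merge them and replace $R$ by $4R$. At the end the cells have diameter at most $R\le4^m\rho$, and their mutual distances exceed $2R$. Let $O$ be the cell containing $z$.

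**Permutations.** Both $T_j$ and $T_j^{-1}$ are $2$-Lipschitz, so the image of a cell under either map meets at most one cell. Setting $\tau_jA=A'$ when $T_jA\cap A'\ne\emptyset$ therefore defines a partial injection on the cells.

The cell $O$ lies on no cycle of $\tau_j$. Indeed, by induction $T_j^iz$ is within $(2^{i+1}-1)R$ of every point of $\tau_j^iO$, whenever that cell is defined. A cycle of length $l\le m$ would give, with (5),
$$\tfrac12\alpha^{2m}\le|T_j^lz-z|\le2\cdot8^m\alpha^{S^{3/4}}.$$
This is false once $S$ exceeds a threshold depending only on $\varepsilon$.

Extend each maximal path of $\tau_j$ to a two-sided infinite path by adding new vertices, which the other maps fix. We obtain permutations of a countable set, and each gives $O$ an infinite orbit.

**Masses.** For a cell $A$ define
$$u_t(A)=\sup_{x\in A}\big(\pi(B(x,\alpha^t\rho))-1/m\big)^+,$$
and put $u_t=0$ on the new vertices. Clearly $u_{t+1}\le u_t$. Balls of radius $\rho$ centered in different cells are disjoint, so $\|u_0\|_1\le1$. For $x\in A$, stationarity and (1) give
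$$\pi\big(B(x,\alpha^{t+1}\rho)\big)\le\mathbb E_j\,\pi\big(B(T_j^{-1}x,\alpha^t\rho)\big)\le\frac1m+Qu_t(A).$$
The last step holds because $T_j^{-1}x$ lies either outside $E$ or in the cell $\tau_j^{-1}A$. Hence $u_{t+1}\le Qu_t$, and Lemma C.1 yields
$$\pi(B(z,r))\le\frac1{2\sqrt n}+\frac1{2n}+\frac1m=\frac{1+o(1)}{2\sqrt S}.$$
The error term is uniform over all instances. Since $S=\log(1/r)/\log(1/\alpha)$, this is the upper bound.

### C.2 Lower bound

We use the losses (10) and let $N\to\infty$. Implied constants may depend on $\delta$.

**Smoothness.** All the gradients are locally Lipschitz. Almost everywhere, each Hessian is the sum of the matrix
$$\delta\,\mathrm{diag}\big(\omega w''_{-4N,4N}(x)+(1-\omega)H''(x),\ w''_{-M,0}(y/Y)\big),$$
whose norm is at most $\delta$, and the following errors.

- Terms containing a derivative of $\omega$ are $O(N/Y^2+1/Y)$.
- The last term of $U$ contributes $O(1/\kappa)$.
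- The extra term of $F_\uparrow$ contributes $O(YWM/X^2+YM/X+YM/W)$.

All three are $o(1)$, so the gradients are $\varepsilon$-Lipschitz for large $N$. Their norms at the origin are $1$, $Y$ or $Z$.

**The minimizer.** Since $q_0Z=qY$, the mean loss is
$$F=U+qYy\big(1-\chi(y/W)\psi(x)\big).$$
On the box $|x|\le\frac12$, $|y|\le Y/2$ we have $F=U\ge0$, with equality to zero only at the origin. Outside this box, with $\xi=qY(M+1)$,
$$F\ge\frac1\kappa+\frac\delta2\big((|y|-MY)^+\big)^2-\xi|y|\ge\frac1\kappa-\xi MY-\frac{\xi^2}{2\delta}>0$$
for large $N$. So the origin is the unique global minimizer.

**A stationary law.** Let
$$T_0(x,y)=\big(x-\delta H'(x),\ y-\delta Yw'_{-M,0}(y/Y)\big).$$
Apart from the shift $(0,-Z)$ in $T_\downarrow$, each update is $T_0$ plus a correction. The correction is supported in $[-4N,4N]\times[-W/2,W/2]$, a box that $T_0$ maps into itself. It has size $o(N)$ in $x$ and $O(MY)=o(W)$ in $y$. Before the shift, every update therefore maps
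$$\Omega=[-5N,5N]\times[-2Z/\delta,\,W]$$
into $[-5N,5N]\times[-2Z/\delta+Z,\,W]$. So $\Omega$ is invariant and carries a stationary law $\pi$. Moreover
$$T_\downarrow\Omega\subset\Omega_0:=\{(x,y)\in\Omega:y\le-MY+\tfrac14\}.$$

**One cycle.** Call the points $(0,-iY)$ for $1\le i\le M$ and $(i,0)$ for $|i|<2N$ *sites*. Within distance $1/4$ of a site $\zeta$, the function $U$ equals $\frac\delta2|\theta-\zeta|^2$ plus a constant. A cycle starts at any point of $\Omega_0$ and has three phases.

1. On $\Omega_0$ we have $T_\pm=T_0$. A fixed number $t_0=O(N)$ of these steps brings the iterate within $1/4$ of the site $(0,-MY)$.
2. The samples $\pm$ now keep the site fixed, and $\uparrow$ raises it by $Y$. After $M$ draws of $\uparrow$ the site is the origin.
3. The samples $\pm$ move the site $(i,0)$ by $(\pm1,0)$. A draw of $\uparrow$ keeps it fixed if $2X+1\le|i|\le N-1$. If $|i|\ge N+X+1$, that draw sends the iterate into $\Omega_0$ and *completes* the cycle.

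At every step of phases 2 and 3 before completion, the offset from the current site is multiplied by $1-\delta$.

We stop the cycle early if $\downarrow$ is drawn or if one of the following *failures* occurs. To bound their probabilities, compare phase 3 with the simple random walk that pauses at every draw of $\uparrow$ or $\downarrow$. Put $b=\lceil N/\kappa\rceil$.

- The sample $\uparrow$ is drawn in phase 1. This has probability $O(qN)$.
- The sample $\uparrow$ is drawn in phase 3 at one of the $O(X)$ sites not covered above. The walk spends expected time $O(N)$ at each site before reaching $\pm(N+3b)$, so this has probability $O(qXN)$.
- The walk reaches $|i|=N+3b$. Take $t=\lceil N^2/\kappa^4\rceil$ and consider the $t$ steps after it first reaches $|i|=N+2b$. Failure requires that it moves distance $b$ in these steps, or that they contain no draw of $\uparrow$. By Kolmogorov's inequality this has probability at most $t/b^2+e^{-qt}=O(\kappa^{-2})$.

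The expected length of the stopped cycle is at most
$$t_0+M/q+(1+o(1))(N+3b)^2=(2+o(1))N^2.$$
So $\downarrow$ interrupts it with probability at most $(2+o(1))/\kappa$. Adding the failures, the probability that the cycle is not completed is at most $(2+o(1))/\kappa$, uniformly over starting points in $\Omega_0$.

**Visits in one cycle.** If it is not interrupted, phase 2 lasts for a sum of $M$ independent geometric times, with mean $N^2$ and variance at most $N^4/M$. By Chebyshev's inequality this is at least $(1-1/\kappa)N^2$ with probability $1-o(1)$. In that case the offset throughout phase 3 is at most
$$r_N=(1-\delta)^{(1-1/\kappa)N^2}.$$
The number of visits of the comparison walk to $0$ before it reaches $\pm(N-1)$ is geometric. Its mean is $(1+o(1))N$ and its second moment is $O(N^2)$. Early stopping and a short phase 2 have probability $o(1)$, so by the Cauchy–Schwarz inequality they remove only $o(N)$ expected visits. Hence the stopped cycle makes at least $(1-o(1))N$ expected visits to $B(0,r_N)$.

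**Renewal.** Let $\mathcal V$ be the infimum, over starting points in $\Omega_0$, of the expected number of visits to $B(0,r_N)$ before the first draw of $\downarrow$. It is finite, being at most $1/q_0$. By the strong Markov property at completion,
$$\mathcal V\ge(1-o(1))N+\Big(1-\frac{2+o(1)}\kappa\Big)\mathcal V.$$
Thus $\mathcal V\ge(1-o(1))\kappa N/2$. Decompose the stationary chain according to its most recent draw of $\downarrow$, which placed it in $\Omega_0$. This gives
$$\pi(B(0,r_N))\ge q_0\mathcal V\ge\frac{1-o(1)}{2N}.$$

For small $r$, take the least $N$ with $r_N\le r$. Then $\log(1/r)=(1+o(1))N^2\log\frac1{1-\delta}$, so
$$\liminf_{r\to0}\Phi(r)\sqrt{\log(1/r)}\ge\frac12\sqrt{\log\frac1{1-\delta}}.$$
Letting $\delta\uparrow\varepsilon$ completes the proof. $\square$
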